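# A rank statistic that certifies every menu and rewards the right order pays a factor K²: the threshold is one half

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark that compares fixed rankings by their mean maximum rank violation (MMRV) can prefer one that ships a very poor policy. With $K\ge10$ policies, there is an outcome table on which every ranking of least MMRV puts first a policy whose mean is at least $1-3/\sqrt K$ below the best. MMRV has been recommended because, for an evaluator without ties, $K/2$ times its value bounds the per-task regret. We determine what becomes of that factor when a statistic must also avoid this failure.

Take any task average of a statistic in $[0,1]$ that is zero on correctly ordered tasks and whose value, times $C$, bounds the regret on every menu, meaning every subset of the policies. Call it $\delta$-faithful if, on every table, some fixed ranking that minimises it misorders no two policy means by more than $\delta$. For scores without ties, the least possible $C$ is exactly $\lfloor K^2/4\rfloor$ at $\delta=0$. It is $\Theta(K^2)$ for every fixed $\delta<\frac12$, and $\Theta(1+(1-\delta)K)$ from $\delta=\frac12$ on.

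The threshold is attained by the $\ell_1$ isotonic residual. It is $\frac12$-faithful, has MMRV's factor, and never gives a larger closed-form certificate. We also bound what a bounded Bregman divergence can certify: at tolerances between $1/K$ and $\frac14$, none beats squared error by more than a constant.

## 1 Introduction

Of a hundred policies, one succeeds on 90% of the tasks and each of the others on about 18%. Ask which fixed ranking agrees best with the outcomes, as measured by MMRV. On a suitable table, every answer starts with one of the 18% policies (Prop. 1).

MMRV comes from SIMPLER (Li et al., 2024). Anonymous (2027) recommend publishing it because it converts to a guarantee: an evaluator without ties and with MMRV $v$ loses at most $Kv/2$ when it chooses a policy per task. They show that this factor is attained, which settles the matter for MMRV. Whether another statistic could do better is left open.

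The question needs two conditions, since the regret itself converts with factor one. First, a rank statistic serves a reader who can run only some of the policies, and MMRV's bound does hold on every subset. Second, a published statistic is used to compare evaluators and to tune them. The evaluator it favours should therefore rank the policies about right. We price the two conditions together.

**The price has a threshold.** Allow the favoured ranking to misorder policy means by $\delta$. For any fixed allowance below fifty points, a statistic that is zero on correct orders must have a factor quadratic in $K$. At fifty points the factor $K/2$ becomes available. It then stays linear for every fixed allowance short of the whole outcome range (Thm. 1). The lower bounds assume no convexity, continuity or symmetry.

**What this says about MMRV.** Within this class, a sublinear factor forces $\delta\to1$, and a subquadratic one forces $\delta\ge\frac12-o(1)$. MMRV does not reach this frontier, because it pays a linear factor and still has $\delta\to1$. The $\ell_1$ isotonic residual reaches it (Prop. 2).

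## 2 What a statistic certifies, and what it rewards

**Setting.** A *board* holds the outcomes, in $[0,1]$, of $K\ge2$ policies on finitely many tasks. Write $p\in[0,1]^K$ for one of its columns and $m$ for the vector of policy means. On each task an evaluator gives scores $y\in\mathbb R^K$, which have distinct entries everywhere except in Thm. 2. Let $\sigma(y)$ be their ranking, best first.

Reading a column in the order $\sigma$ gives a *word* $p^\sigma=(p_{\sigma(1)},\dots,p_{\sigma(K)})$. The worst inversion of a word $w$ is

$$U(w)=\max_{i\le j}\,(w_j-w_i),$$

and $w$ is *sorted* when $U(w)=0$.

A *rank statistic* is any function $v(y,p)\in[0,1]$ that is zero whenever $p^{\sigma(y)}$ is sorted. It may otherwise depend on the scores, the outcomes and the identities of the policies in any way. A benchmark publishes its mean over tasks.

**Certifying.** The statistic *converts with factor $C$* if

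$$U\big(p^{\sigma(y)}\big)\le C\,v(y,p)\qquad\text{for all }y,p.\tag{1}$$

A reader who takes the highest-scored policy from a menu loses at most $U$ against the best policy on that menu. Some menu of at most two policies loses exactly $U$. So (1) holds exactly when $C$ times the published value bounds the mean regret on every board and every menu.

**Rewarding.** Consider evaluators that give the same scores on every task. The *cost* of a ranking $\sigma$ is the infimum of the published value over such evaluators with $\sigma(y)=\sigma$. The statistic is *$\delta$-faithful* if, on every board, some ranking of least cost satisfies

$$U(m^\sigma)\le\delta.\tag{2}$$

The board here can stand for any group of tasks that an evaluator cannot tell apart, or for its uncertainty about one task. In either case the order of the means is its best report for every menu. If (2) fails, the statistic strictly prefers a report that loses more than $\delta$ against that order on some menu. Every statistic is $1$-faithful.

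**Three statistics.** For a word $w$, put $L_i=\min_{k\le i}w_k$ and $H_i=\max_{k\ge i}w_k$. Define

$$M(w)=\sum_i\max\{w_i-L_i,\ H_i-w_i\},$$

$$D(w)=\min_{z_1\ge\dots\ge z_K}\sum_i|w_i-z_i|,\qquad G(w)=\sum_{i<j}(w_j-w_i)_+ .$$

Then $M/K$ is MMRV, $D$ is the $\ell_1$ isotonic residual, and $G$ is the sum of the misordered gaps.

**Proposition 1.** *For every $K\ge10$ there is a board with outcomes in $\{0,1\}$ on which every ranking of least MMRV puts first a policy whose mean is at least $1-3/\sqrt K$ below the best.*

On a binary word, $M$ counts the places from the first failure to the last success. If some weak policy near the bottom usually succeeds, moving the best policy to the bottom adds little to that count. On the rare task where the best policy alone fails, the same move saves all $K$ charges. App. A contains all the proofs.

## 3 The factor a faithful statistic must pay

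Let $C^\star(K,\delta)$ be the infimum of the factors of all $\delta$-faithful rank statistics.

**Theorem 1.** *Let $K\ge2$.*

*(i) $C^\star(K,0)=\lfloor K^2/4\rfloor$.*

*(ii) For $0\le\delta<\frac12$,*

$$\frac{(1-2\delta)^2(K-1)^2}{16}\ \le\ C^\star(K,\delta)\ \le\ \Big\lfloor\frac{K^2}4\Big\rfloor .$$

*(iii) For $\frac12\le\delta\le1$,*

$$\max\Big\{1,\ \frac{(1-\delta)K}{120}\Big\}\ \le\ C^\star(K,\delta)\ \le\ 1+\frac{(1-\delta)(K-2)}{2\delta}.$$

*The lower bounds use only boards with outcomes in $\{0,1\}$.*

The upper bounds come from statistics that read only the word.

**Proposition 2.** *(a) $G/\lfloor K^2/4\rfloor$ is a $0$-faithful rank statistic with factor $\lfloor K^2/4\rfloor$.*

*(b) Every word satisfies $U\le D\le M/2\le KU/2$.*

*(c) For $t\in[0,1]$, put $C_t=1+t(K-2)/2$. Then $\big((1-t)U+tD\big)/C_t$ is a $\frac1{1+t}$-faithful rank statistic with factor $C_t$.*

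*In (a) and (c), every ranking of least cost satisfies (2).*

At $t=1$, part (c) gives $2D/K$, which is $\frac12$-faithful with factor $K/2$. By (b), its certificate $D$ is at most MMRV's certificate $M/2$ on every task. By Thm. 1(ii), any $\delta$-faithful rank statistic with factor $K/2$ has

$$\delta\ \ge\ \frac12-\frac{\sqrt{2K}}{K-1}.$$

So the isotonic residual is asymptotically the most faithful statistic at MMRV's factor.

**Why one half.** When $\delta<\frac12$, three groups of policies with means near $1$, $\frac12$ and $0$ must be ranked in that order. We build a board on which one policy, in the middle group, behaves oppositely to the rest of that group. Wherever it is placed, it is a failure ranked too high on some tasks or a success ranked too low on others.

Comparing the possible placements shows that the certificate for one misplaced policy must grow linearly with its displacement (Lemmas 1 and 2). That growth persists when a constant fraction of the other policies are misplaced too. Linearly many policies, each displaced by a linear distance, give the square. At $\delta=\frac12$ the unit interval has no room for three separated groups, and $D$ charges a misplaced policy at most one however far it has moved.

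**Why the factor stays linear above it.** The bound in (iii) uses entropy. Draw a binary column with probability decaying exponentially in its certificate. Faithfulness forces each pair of policies to be inverted only rarely under this law. The law must then fall short of uniform by order $K$ in entropy, which requires some certificates of order $(1-\delta)K$.

## 4 What to publish

A benchmark might give up the requirement that a correct order score zero, and ask evaluators to predict the outcomes themselves. The standard scores minimised by the mean are the Bregman divergences (Banerjee et al., 2005):

$$b(y,p)=\Phi(p)-\Phi(y)-\langle g(y),p-y\rangle,\qquad y,p\in[0,1]^K,$$

where $\Phi$ is convex and $g(y)$ is a subgradient at $y$. Allow ties, resolved against the evaluator, and put

$$b_\varepsilon=\inf\{b(y,p):\ y_i\ge y_j\text{ and }p_j-p_i\ge\varepsilon\text{ for some }i,j\}.$$

A published upper bound on $b$ that exceeds $b_\varepsilon$ leaves open a regret of $\varepsilon$ on some menu, even with one task.

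**Theorem 2.** *Let $K\ge2$ and $0<\varepsilon\le\frac14$. Every Bregman divergence with values in $[0,1]$ has*

$$b_\varepsilon\le48\max\{\varepsilon/K^2,\ \varepsilon^2/K\},$$

*and some such divergence has $b_\varepsilon\ge\frac12\max\{\varepsilon/K^2,\ \varepsilon^2/K\}$.*

The board-free bound for a correlation $r$ asks for $1-r^2\le2\varepsilon^2/K$ (Anonymous, 2027, Cor. 2). It inherits that order from squared error. For $1/K\le\varepsilon\le\frac14$, Thm. 2 shows that no other bounded Bregman divergence improves the order. MMRV's threshold, of order $\varepsilon/K$, exceeds all of theirs by a factor of order $\min\{K,1/\varepsilon\}$.

**Recommendation.** Theorem 1 constrains a single number, so we suggest publishing two.

1. To certify a choice, publish the task mean of $U$. It has factor one, and no statistic satisfying (1) gives a smaller certificate.
2. To compare or tune evaluators, publish the task mean of $G$. Among fixed rankings, its minimisers are exactly those that sort the policy means.

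A benchmark that wants one number at the factor $K/2$ can replace MMRV by $2D/K$.

## 5 Related work

The conversion of MMRV is due to Anonymous (2027), and is also proved by Viola (2026), with worst-case conversions for other named statistics. Viola further shows that a within-task statistic cannot, from its value alone, certify deployment by mean score. That result concerns scores that vary across tasks. Ours concerns which fixed ranking a statistic prefers, and it optimises over the statistic.

Exact faithfulness is well studied. The sum $G$ is a Lovász–Bregman divergence, and its minimisation by the order of the means is known (Iyer & Bilmes, 2013). Lambert & Shoham (2009) characterise the finite-valued reports that can be elicited. Duchi et al. (2010), Buffoni et al. (2011) and Calauzènes et al. (2012) study which ranking losses preserve an order or admit consistent surrogates. Part (i) of Thm. 1 is close to that work. Our main contribution is the case $\delta>0$, for which we know of no earlier bound on the factor.

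Allowing a fixed error follows the approximate consistency of Osokin et al. (2017). Frongillo & Waggoner (2021) contrast the linear regret transfer of polyhedral losses with the square-root transfer of smooth ones, and Thm. 2 gives the dependence on $K$ for both in our setting. Closest in spirit are Haghtalab et al. (2024) and Qiao & Zhao (2025), who study truthful calibration measures for sequential forecasts. The latter prove that truthfulness conflicts there with bounding downstream regret.

The quantity $D$ is the $\ell_1$ distance to monotonicity (Berman et al., 2014). The midpoint fit in the proof of Prop. 2(b) is classical (Ubhaya, 1974).

## 6 Scope and limitations

These are worst-case results on constructed boards, and we make no claim about how often published boards behave this way. At $\delta=.05$, the bound in Thm. 1(ii) exceeds $K/2$ only from twelve policies on. We locate the threshold and the order of growth on each side of it. We do not determine the best dependence on $1-2\delta$ just below it.

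The lower bounds concern task averages, every menu, and conversions that do not read the board. They do not apply if only the full menu matters.

Theorem 1 also needs the statistic to vanish on correct orders. For scores in $[0,1]^K$ and $\delta>0$, the sum $\sum_i\big(|y_i-p_i|+(y_i-p_i)^2/\delta\big)$ lies between $U$ and $K(1+1/\delta)$. Its first-order condition puts its minimiser within $\delta/2$ of every mean. It escapes both theorems because it charges correctly ordered evaluators and is not a Bregman divergence.

## References

Anonymous. Correlation does not certify a policy choice: What benchmarks should publish instead. Under review at *ICLR*, 2027.

A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 2005.

P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. *STOC*, 2014.

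D. Buffoni, C. Calauzènes, P. Gallinari, and N. Usunier. Learning scoring functions with order-preserving losses and standardized supervision. *ICML*, 2011.

C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.

J. Duchi, L. Mackey, and M. Jordan. On the consistency of ranking algorithms. *ICML*, 2010.

R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

N. Haghtalab, M. Qiao, K. Yang, and E. Zhao. Truthfulness of calibration measures. *NeurIPS*, 2024.

R. Iyer and J. Bilmes. The Lovász–Bregman divergence and connections to rank aggregation, clustering, and web ranking. *UAI*, 2013. arXiv:1308.5275.

N. Lambert and Y. Shoham. Eliciting truthful answers to multiple-choice questions. *EC*, 2009.

X. Li et al. Evaluating real-world robot manipulation policies in simulation. *CoRL*, 2024. arXiv:2405.05941.

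A. Osokin, F. Bach, and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

M. Qiao and E. Zhao. Truthfulness of decision-theoretic calibration measures. arXiv:2503.02384, 2025.

V. Ubhaya. Isotone optimization I. *Journal of Approximation Theory*, 1974.

M. Viola. Ninety-six percent correct: What an evaluator's agreement with reality guarantees about decision regret. arXiv:2611.41627, 2026.

## A Proofs

### A.1 The example and the upper bounds

*Proof of Proposition 1.* Let a binary word contain both symbols, with its first $0$ at place $f$ and its last $1$ at place $l$. Exactly the places from $f$ to $l$ are charged, so $M=l-f+1$. This includes the sorted case, where $l=f-1$.

Put $n=\lfloor\sqrt{K-1}\rfloor$, so that $1\le n\le K-2$ and $n+1\ge\sqrt K$. Single out a policy $Y$, and use two kinds of task.

- On a fraction $1/(n+1)$ of the tasks, $Y$ fails and all the others succeed.
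- On the rest, $Y$ succeeds together with exactly $n$ others, and each $n$-subset occurs equally often.

Take a ranking with $Y$ first and move $Y$ to the last place. On the first kind of task, $M$ falls from $K$ to $0$. On the second, the word changes from $1u$ to $u1$, so $M$ rises by one more than the number of trailing zeros of $u$. The $n$ ones of $u$ split its $K-1-n$ zeros into $n+1$ exchangeable runs. The mean rise is therefore

$$1+\frac{K-1-n}{n+1}=\frac K{n+1}.$$

The mean of $M$ over all tasks changes by $-\frac K{n+1}+\frac n{n+1}\cdot\frac K{n+1}<0$. So no ranking of least MMRV puts $Y$ first.

The mean of $Y$ is $1-\frac1{n+1}$. Every other mean is $\frac1{n+1}+\frac{n^2}{(n+1)(K-1)}\le\frac2{n+1}$. The gap is at least $1-3/\sqrt K$. ∎

*Proof of Proposition 2.* All three functions $U$, $D$ and $G$ vanish on sorted words.

(a) Clearly $U\le G$. A binary word with $k$ ones has $G\le k(K-k)\le\lfloor K^2/4\rfloor$. The identity $G(w)=\int_0^1G(\mathbf 1\{w>\tau\})\,d\tau$ extends this bound to all words. Also,

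$$G(w)=\tfrac12\sum_{i<j}|w_i-w_j|+\tfrac12\sum_i(2i-K-1)\,w_i .$$

The first sum does not depend on the ranking. The second is linear in $w$, with strictly increasing coefficients. By the rearrangement inequality, the rankings of least cost are exactly those that sort $m$.

(b) For $i<j$ and nonincreasing $z$,

$$|w_i-z_i|+|w_j-z_j|\ge w_j-w_i.\tag{3}$$

Hence $U\le D$. The sequence $z=(L+H)/2$ is nonincreasing. Since $w_i-L_i$ and $H_i-w_i$ are nonnegative,

$$|w_i-z_i|=\tfrac12\big|(w_i-L_i)-(H_i-w_i)\big|\le\tfrac12\max\{w_i-L_i,\ H_i-w_i\}.$$

Summing gives $D\le M/2$. Each term of $M$ is at most $U$, so $M\le KU$.

(c) Write $s=(1-t)U+tD$. By (b), $U\le s\le C_tU\le C_t$, which gives the range and the factor.

Fix places $i<j$ and put $\Delta=w_j-w_i$. Form $w'$ by moving entry $j$ to the front and entry $i$ to the back. Any new inversion involves a moved entry, so

$$U(w')\le\max\{U(w),\ 1-w_j,\ w_i\}\le U(w)+1-\Delta .$$

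Take an optimal fit $z\in[0,1]^K$ for $D(w)$. Keep it on the unmoved entries, fit the new front by $1$, and fit the new back by $0$. This fit of $w'$ is nonincreasing. By (3), the two discarded residuals total at least $\Delta$, while the two new ones total $1-\Delta$. Thus $D(w')\le D(w)+1-2\Delta$, and

$$s(w')\le s(w)+1-(1+t)\Delta .$$

Average this over the tasks. If a ranking inverts two means by more than $1/(1+t)$, the move strictly lowers its cost. ∎

Part (a) gives the upper bounds in Thm. 1(i) and (ii). Part (c), with $t=(1-\delta)/\delta$, gives the one in (iii).

### A.2 The lower bounds of Theorem 1

**Standing conventions.** Let $v$ be a $\delta$-faithful rank statistic with factor $C$. For scores $y$ and a binary word $w$, put $\varphi_y(w)=Cv(y,p)$, where $p$ is the column with $p^{\sigma(y)}=w$. Then:

- $0\le\varphi_y\le C$;
- $\varphi_y=0$ on sorted words;
- $\varphi_y\ge1$ on all other binary words.

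For a fixed or random binary word $W$, define

$$\Psi(W)=\inf_y\ \mathbb E\,\varphi_y(W)\in[0,C].$$

Powers denote repetition, and short words are padded on the right with zeros to length $K$.

Faithfulness extends to finite lists of columns with positive real weights. Rational weights describe ordinary boards. For real weights, take rational approximations and pass to a subsequence on which one ranking witnesses (2). Costs and means are continuous in the weights, since $v$ is bounded, so that ranking is a witness in the limit. Below we compute costs as weighted sums of $\varphi$ without normalising, which leaves the minimisers unchanged.

*Proof of part (i).* Let $\delta=0$. Take a binary word $w$ with $w_i=0$ and $w_{i+1}=1$, and let $w'$ exchange these two entries. Fix any $y$ and name the policies by their places in $\sigma(y)$.

Give weight $1$ to the column $w$ and weight $t\in(0,1)$ to the column $1^i$. Give weight $3$ to $1^k$ for each other $k\in\{1,\dots,K-1\}$. The weighted total of policy $k$, minus that of policy $k+1$, is at least $2$ for $k\ne i$. It equals $t-1\in(-1,0)$ for $k=i$.

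So the only ranking that sorts the means exchanges $i$ and $i+1$, and this ranking has least cost. Its cost is at least $\Psi(w')+t$, because it reads $w$ as $w'$ and leaves $1^i$ unsorted. The scores $y$ cost $\varphi_y(w)$. Taking the infimum over $y$ and letting $t\uparrow1$ gives

$$\Psi(w)\ge\Psi(w')+1.$$

Sorting $0^{\lfloor K/2\rfloor}1^{\lceil K/2\rceil}$ takes $\lfloor K^2/4\rfloor$ such exchanges. Hence $C\ge\lfloor K^2/4\rfloor$. ∎

For part (ii), let $\delta<\frac12$, and put $\xi=1-2\delta$ and $c=\xi/3$.

**Lemma 1 (one exchange).** *Let $2\le n\le K$. Let $V$ be an exchangeable random vector in $\{0,1\}^{n-1}$ whose coordinates have mean $\theta\ge1-\xi/2$. For $1\le x\le n$, let $W_x$ be $V$ with a $0$ inserted at place $x$. Then, for $x<n$,*

$$\Psi(W_x)\ \ge\ c+\min_{0\le d<n-x}\big\{\Psi(W_{x+1+d})+\Psi(1^x0^d1)\big\}.$$

*Proof.* Fix any $y$. In the order $\sigma(y)$, divide the policies into a group $F$, two single policies $X$ and $Y$, and groups $N$ and $Z$. The groups may be empty. Use the following weighted columns.

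| | $F$ | $X$ | $Y$ | $N$ | $Z$ |
|---|---|---|---|---|---|
| number of policies | $x-1$ | $1$ | $1$ | $n-x-1$ | $K-n$ |
| first kind, total weight $1$ | $*$ | $0$ | $*$ | $*$ | $0$ |
| second kind, weight $1$ | $1$ | $1$ | $1$ | $0$ | $0$ |
| third kind, weight $c$ | $1$ | $1$ | $0$ | $0$ | $0$ |
| weighted total | $\theta+1+c$ | $1+c$ | $\theta+1$ | $\theta$ | $0$ |

The starred entries are jointly distributed as $V$. The scores $y$ sort the second and third kinds, so they cost $\mathbb E\varphi_y(W_x)$.

The totals of the three classes $F\cup\{Y\}$, $\{X\}\cup N$ and $Z$ are separated by at least $\theta-c$. The total weight is $2+c$, and

$$\theta-c\ \ge\ 1-\tfrac56\xi\ >\ (1-\xi)\big(1+\tfrac16\xi\big)=\delta(2+c).$$

By faithfulness, some ranking of least cost lists the three classes in that order. It puts $X$ at a place $x+1+d$ with $0\le d<n-x$.

Now read the columns in that ranking. By exchangeability, the first kind has the law of $W_{x+1+d}$. The second is $1^x0^d1$. The third is unsorted, because $Y$ precedes $X$. Any scores with this ranking therefore cost at least

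$$\Psi(W_{x+1+d})+\Psi(1^x0^d1)+c.$$

The least cost is at most $\mathbb E\varphi_y(W_x)$. Take the minimum over $d$ and then the infimum over $y$. ∎

**Lemma 2 (one misplaced policy).** *For integers $a,r\ge0$ with $a+r<K$,*

$$\Psi(1^a01^r)\ge cr\qquad\text{and}\qquad\Psi(1^a0^r1)\ge cr.$$

*Proof.* We use induction on $r$, for all $\delta$-faithful rank statistics with factor $C$ at once. The case $r=0$ holds because $\Psi\ge0$.

For $r\ge1$, apply Lemma 1 with $V$ all ones, $n=a+r+1$ and $x=a+1$. Then $W_x=1^a01^r$ and $W_{x+1+d}=1^{a+1+d}01^{r-1-d}$, with $d<r$. The induction hypothesis gives

$$\Psi(1^a01^r)\ge c+\min_d\{c(r-1-d)+cd\}=cr .$$

For the second bound, put $v'(y,p)=v(-y,\mathbf 1-p)$. Reversing a word and complementing its entries preserves $U$. So $v'$ is also a $\delta$-faithful rank statistic with factor $C$, and

$$\Psi'(w)=\Psi(1-w_K,\dots,1-w_1).$$

The first bound for $v'$, at the word $1^{K-a-r-1}01^r0^a$, is the second bound for $v$. ∎

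*Proof of part (ii).* Substituting Lemma 2 into Lemma 1 gives

$$\Psi(W_x)\ge\min_d\{\Psi(W_{x+1+d})+c(d+1)\}.$$

By downward induction on $x$, every $V$ allowed in Lemma 1 therefore satisfies

$$\Psi(W_x)\ge\Psi(W_n)+c(n-x).\tag{4}$$

Let $r=\lceil(1-\xi/2)(K-1)\rceil$, so that $1\le r\le K-1$. For $r\le n\le K$, let $A_n$ be the word with exactly $r$ ones, placed uniformly at random among the first $n$ places.

For $n>r$, take $V$ uniform among the vectors of length $n-1$ with $r$ ones. Its coordinates have mean $r/(n-1)\ge1-\xi/2$, so (4) applies. Here $W_n$ has the law of $A_{n-1}$. For $x$ uniform on $\{1,\dots,n\}$, the word $W_x$ has the law of $A_n$. An infimum of averages is at least the average of the infima, so

$$\Psi(A_n)\ \ge\ \frac1n\sum_{x=1}^n\Psi(W_x)\ \ge\ \Psi(A_{n-1})+\frac{c(n-1)}2 .$$

Sum over $r<n\le K$. Since $K-r\ge\xi(K-1)/2$ and $K+r-1\ge\frac32(K-1)$,

$$C\ \ge\ \Psi(A_K)\ \ge\ \frac c4(K-r)(K+r-1)\ \ge\ \frac{\xi^2(K-1)^2}{16}.\qquad∎$$

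*Proof of part (iii).* Any unsorted binary word gives $C\ge1$, which settles $\delta=1$. For $\delta<1$, put $\rho=(1-\delta)/(1+\delta)$ and $\beta=4/\rho$. Let

$$Z_y=\sum_{w\in\{0,1\}^K}e^{-\beta\varphi_y(w)},\qquad Z^\star=\sup_yZ_y\le2^K .$$

Write $\mathrm H$ for entropy in nats. Nonnegativity of relative entropy gives the Gibbs inequality: for any scores $y'$ and any random binary word $W$,

$$\beta\,\mathbb E\varphi_{y'}(W)\ \ge\ \mathrm H(W)-\ln Z_{y'}\ \ge\ \mathrm H(W)-\ln Z^\star .\tag{5}$$

Choose $y$ with $Z_y\ge.95\,Z^\star$, and name the policies by their places in $\sigma(y)$. Define the law $\nu(w)=e^{-\beta\varphi_y(w)}/Z_y$.

*Every inversion is rare under $\nu$.* Fix $i<j$ and let $q=\nu(w_i=0,\ w_j=1)$. Draw a column $P$ from $\nu$ conditioned on this event. Then

$$\mathrm H(P)=\beta\,\mathbb E\varphi_y(P)+\ln(qZ_y).$$

Permuting coordinates preserves entropy. So (5) gives, for every $y'$,

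$$\mathbb E\varphi_{y'}\big(P^{\sigma(y')}\big)\ \ge\ \mathbb E\varphi_y(P)+\beta^{-1}\ln(.95\,q).\tag{6}$$

Give the law of $P$ total weight $1$, and add the column $1^i$ with weight $\eta\in(0,\rho)$. The mean of policy $j$ exceeds that of policy $i$ by $(1-\eta)/(1+\eta)>\delta$. Hence some ranking of least cost puts $j$ before $i$, and it pays at least $\eta$ on the added column.

The scores $y$ pay nothing on that column. Comparing the two costs by (6) gives $\eta+\beta^{-1}\ln(.95\,q)\le0$. Letting $\eta\uparrow\rho$ gives

$$q\le e^{-4}/.95<.02 .$$

*Entropy.* Let $h$ be the binary entropy function. Under $\nu$, a pair of coordinates has entropy at most $h(q)+(1-q)\ln3$. This expression increases on $[0,\frac14]$, and at $q=.02$ it is below $1.175<\ln4-\frac15$. Subadditivity over $\lfloor K/2\rfloor$ disjoint pairs, and a possible remaining coordinate, gives

$$\mathrm H(\nu)\le K\ln2-\tfrac15\lfloor K/2\rfloor .$$

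On the other hand, $0\le\varphi_y\le C$ implies $\nu(w)\le2^{-K}e^{\beta C}$ for every $w$. So $\mathrm H(\nu)\ge K\ln2-\beta C$. Combining the two bounds,

$$C\ \ge\ \frac{\rho\lfloor K/2\rfloor}{20}\ \ge\ \frac{(1-\delta)K}{120}.\qquad∎$$

### A.3 Bregman divergences

*Proof of Theorem 2.* Let $n=\min\{\lfloor K/2\rfloor,\ \lfloor1/(2\varepsilon)\rfloor-1\}$. Then $n\ge1$ and $n\ge\min\{K/3,\ 1/(6\varepsilon)\}$. Put $z_l=\frac14+l\varepsilon$ for $0\le l\le n+1$. All these points lie in $[\frac14,\frac34]$.

Hold policies $1,\dots,n$ at $z_1,\dots,z_n$. Choose a further policy $i$, fix any values for the remaining ones, and let $f$ be $\Phi$ as a function of coordinate $i$.

Let $y$ be such a vector with $y_i=z_l$, where $1\le l\le n$. It ties policies $i$ and $l$. Moving coordinate $i$ by $\varepsilon$ in either direction therefore gives a column $p$ with $b(y,p)\ge b_\varepsilon$. Adding the two inequalities cancels the subgradient:

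$$f(z_{l+1})-2f(z_l)+f(z_{l-1})\ge2b_\varepsilon .$$

Summing over $l$, the chord slope of $f$ on $[z_n,z_{n+1}]$ exceeds that on $[z_0,z_1]$ by at least $2nb_\varepsilon/\varepsilon$. By convexity, the slope on $[\frac34,1]$ exceeds that on $[0,\frac14]$ by at least as much. Since also $f(\frac14)+f(\frac34)\ge2f(\frac12)$,

$$\tfrac12\big(f(0)+f(1)\big)-f\big(\tfrac12\big)\ \ge\ \frac{nb_\varepsilon}{4\varepsilon}.$$

Start the $K-n$ free coordinates at $\frac12$ and replace them, one at a time, by independent fair bits. The resulting random column $P$ satisfies

$$1\ \ge\ \mathbb E\,b(\mathbb EP,P)=\mathbb E\Phi(P)-\Phi(\mathbb EP)\ \ge\ \frac{n(K-n)\,b_\varepsilon}{4\varepsilon}.$$

Hence $b_\varepsilon\le8\varepsilon/(nK)\le\max\{24\varepsilon/K^2,\ 48\varepsilon^2/K\}$.

Two divergences give the matching bound. The first, $\|y-p\|^2/K$, has $b_\varepsilon\ge\varepsilon^2/(2K)$, because the two errors of an offending pair differ by at least $\varepsilon$.

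For the second, take $\Phi(p)=\sum_{i<j}|p_i-p_j|\big/\big(2\lfloor K^2/4\rfloor\big)$, with the convention $\operatorname{sgn}0=0$. Its divergence is

$$b(y,p)=\frac1{2\lfloor K^2/4\rfloor}\sum_{i<j}\Big(|p_i-p_j|-\operatorname{sgn}(y_i-y_j)\,(p_i-p_j)\Big).$$

The sum $\sum_{i<j}|p_i-p_j|$ is the value of $G$ at the increasing rearrangement of $p$, so it is at most $\lfloor K^2/4\rfloor$, and $b\le1$. Every summand of $b$ is nonnegative, and an offending pair contributes at least $\varepsilon$. So $b_\varepsilon\ge2\varepsilon/K^2$. The better of the two divergences proves the claim. ∎
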